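\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}

\begin{document}

\title{A Short Proof of the Equilibrium Theorem for Small-Cell
Resource Allocation with Unlicensed Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless provider with both macro- and small-cells has to divide its
licensed bandwidth between them while competing with other providers and
with free WiFi. Chen, Berry, Honig and Subramanian modeled this as a game
in which providers choose bandwidths and then prices. Users have
$\alpha$-fair utilities with $0<\alpha<1$, mobile users have priority in
macro-cells, and small-cells yield more rate per unit bandwidth than
macro-cells. Their main theorem states that the game has a unique
pure-strategy sub-game perfect equilibrium. In it, macro-cells carry only
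mobile users, small-cell users receive a higher rate than mobile users,
and no provider abandons its macro-cells. We give a short, self-contained
proof, for any number of providers with arbitrary positive bandwidths.
The price stage is settled by counting users and bounding total revenue.
The bandwidth stage reduces to one strictly monotone scalar equation. No
fixed-point theorem or comparison between equilibrium types is needed.
\end{abstract}

\section{Introduction}
In a heterogeneous cellular network (HetNet), macro-cells provide wide
coverage and small-cells provide local capacity. A service provider (SP)
draws on the same licensed bandwidth for both. Its small-cells also face
a competitor that its macro-cells largely escape, since stationary users
can turn to unlicensed WiFi at no charge. To predict how SPs respond to
more unlicensed spectrum, one first needs to know that their competition
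has a single outcome.

Chen, Berry, Honig and Subramanian \cite{Chen16} established this for a
two-stage game in which the SPs split their bandwidth and then post
prices. Their equilibrium theorem \cite[Theorem~6]{Chen16} is the main
result of that paper, and underlies its welfare analysis of competing
SPs. Its proof \cite[Appendix~F]{Chen16} has eight steps. It obtains
existence from Rosen's theorem \cite{Rosen65}, narrows the equilibria to
five types, and eliminates two of these. It then compares the other three
in pairs and proves uniqueness within each. It also relies on an analysis
of price deviations in two other appendices.

This paper proves the whole theorem, including the price stage, from the
definitions. We keep the assumptions of \cite{Chen16}, which are listed
in Section~\ref{Sec:Model}, and consider pure strategies. The argument
has three parts.

1. \emph{Prices:} By posting market-clearing prices an SP secures its
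market-clearing revenue, whatever its rivals do. Every other price vector
gives the SPs strictly less revenue in total. These two facts give both
existence and uniqueness in each price sub-game, without examining any
particular deviation.

2. \emph{One inequality for the market structure:} A single sum of
first-order conditions shows that, in equilibrium, a unit of bandwidth
earns at least as much in macro-cells as in small-cells. The rate
comparison follows, and so does the fact that every SP operates
macro-cells.

3. \emph{One equation for all equilibrium types:} Where that inequality
holds, an SP's equilibrium share of the macro-cell bandwidth is an
explicit, strictly decreasing function of the total. The shares must sum
to one, and they do so at exactly one point. This replaces both the
fixed-point theorem and the comparisons between types.

The closest earlier work is \cite{Chen16} itself. From it we take the
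model, the market-clearing formulas and three observations. Moving
bandwidth to small-cells pays whenever macro-cells carry fixed users;
the first unit of macro-cell bandwidth has infinite marginal revenue; and
first-order conditions can usefully be summed over SPs. Whatever we use
is proved again here. The same authors treat the game without unlicensed
spectrum in \cite{Chen15}, and add bandwidth constraints for two SPs in
\cite{Chen17}, where uniqueness comes from Rosen's matrix criterion. We
know of no other proof of the theorem with unlicensed spectrum.

Capacity choice followed by price competition goes back to Kreps and
Scheinkman \cite{Kreps83}. Madden \cite{Madden98} showed that, in a
single market with uniformly elastic demand, such a game reduces to
Cournot competition. Our price argument rests on the same elasticity,
but must also handle two user classes, two prices per SP, and WiFi.
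Market clearing and revenue maximization also coincide in the
budget-constrained markets of \cite{Finster23}.

Writing each player's action in terms of an aggregate is a classical
method, due to Selten \cite{Selten70} and to Szidarovszky and Yakowitz
\cite{SY77}. We use the share-function form of Cornes and Hartley
\cite{Cornes05}. Our contribution is to find a share, and a range of the
aggregate, for which the method works in this game. Among related
allocation games, \cite{Zhang20} treats firms with equal capacities.
Reference \cite{Sonin26} treats unequal capacities with payoffs
corresponding to $\alpha=1$. It proves uniqueness by Rosen's criterion,
finds a nested cutoff structure, and derives a scalar equation when all
players use all markets. The equation below also covers SPs that leave
the small-cell market.

Section~\ref{Sec:Model} recalls the model. Sections~\ref{Sec:Price}
and~\ref{Sec:Bandwidth} state the results for the two stages, and
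Section~\ref{Sec:Conclusion} concludes. The appendices contain the
complete proofs.

\section{System Model}\label{Sec:Model}
\subsection{Network Model}
There are $N\ge1$ SPs. SP $i$ holds bandwidth $B_i>0$, of which it gives
$x_i\ge0$ to small-cells and $y_i\ge0$ to macro-cells, with
$x_i+y_i\le B_i$.\footnote{These are $B_{i,S}$ and $B_{i,M}$ in
\cite{Chen16}.} The resulting capacities are
\[
C_{i,S}=\lambda_SR_0x_i,\qquad C_{i,M}=R_0y_i,
\]
where $R_0>0$ and $\lambda_S>1$. Their sums over the SPs are $C_S$ and
$C_M$. WiFi has capacity $C_U\ge0$, and is absent if $C_U=0$.

Users are non-atomic. A mass $N_m>0$ of mobile users can use only
macro-cells. A mass $N_f>0$ of fixed users can use macro-cells,
small-cells or WiFi.

\subsection{Market Model}
A \emph{service} is a pair $k=(i,M)$ or $k=(i,S)$ with $C_k>0$. It has a
price $p_k\in[0,\infty)$ per unit rate and carries a mass $K_k$ of users.
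A price attached to zero capacity affects nothing and is disregarded.
WiFi is free. The total masses in macro-cells, small-cells and WiFi are
$K_M$, $K_S$ and $K_U$.

\subsection{User Optimization}
All users have utility $u(r)=r^{1-\alpha}/(1-\alpha)$, where
$0<\alpha<1$. At price $p$ a user maximizes $u(r)-pr$ by requesting the
rate $D(p)=p^{-1/\alpha}$. The resulting payoff is
\begin{equation}\label{Eqn:Payoff}
W(p)=\alpha\,u(D(p))=u(\kappa D(p)),\quad \kappa=\alpha^{1/(1-\alpha)},
\end{equation}
which is strictly decreasing in $p$. WiFi users share $C_U$ equally and
obtain $u(C_U/K_U)$, read as $\infty$ if $K_U=0<C_U$. Unserved users
obtain zero.

The capacity of service $k$ requires $K_k\le C_kp_k^{1/\alpha}$, and we
call the service \emph{full} when equality holds. Mobile users have
priority, and fill the macro-cell services in increasing order of price.
Fixed users fill the remaining licensed capacity in the same order, for
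as long as this is better than WiFi. Ties are divided in proportion to
capacity. We use only two properties of these rules.
\begin{itemize}
\item[(A1)] No user strictly prefers a service that it can use and that
is not full. No fixed user strictly prefers WiFi.
\item[(A2)] No mobile user strictly prefers a macro-cell service that
carries fixed users.
\end{itemize}

\subsection{Service Provider Optimization}
Service $k$ earns $V_k=K_kp_kD(p_k)$, read as zero if $K_k=0$. Each SP
maximizes the total revenue $S_i$ of its services. The SPs first choose
their allocations $(x_i,y_i)$ simultaneously. After observing them, they
choose prices simultaneously. Throughout, equilibria are in pure
strategies.

\section{Price Competition with Fixed Bandwidths}\label{Sec:Price}
Fix an allocation with at least one service; otherwise all revenues are
zero. By \eqref{Eqn:Payoff}, users value WiFi as they would a full
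licensed service of capacity $C_U/\kappa$. We therefore put
\[
r_M=\frac{C_M}{N_m},\qquad r_S=\frac{C_S+C_U/\kappa}{N_f}.
\]
Call the allocation \emph{separate} if $r_M\le r_S$, and in that case set
$R_M=r_M$ and $R_S=r_S$. Otherwise call it \emph{mixed}, and set
\[
R_M=R_S=\bar r:=\frac{N_mr_M+N_fr_S}{N_m+N_f}.
\]
For a service $k$, let $R_k$ be $R_M$ or $R_S$ according to its type. Its
\emph{clearing price} is $p_k^*=R_k^{-\alpha}$, the price at which each
of its users requests rate $R_k$.

\begin{theorem}[Price Equilibrium]\label{Thm:Price}
For every such allocation, $p^*$ is the only equilibrium of the price
sub-game. At $p^*$ all services are full, so SP $i$ earns
$S_i^*=\sum_k C_kR_k^{-\alpha}$, summed over its services. Macro-cells
carry fixed users if and only if the allocation is mixed.
\end{theorem}
\vspace{4pt}

This is the part of \cite[Theorems~1 and~5]{Chen16} on which the
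equilibrium theorem depends. It is proved in Appendix~\ref{App:Price}.

\section{Bandwidth Competition Among the SPs}\label{Sec:Bandwidth}
Following \cite{Chen16}, consider equilibria in which every SP gives
bandwidth to macro-cells. Such an equilibrium is a \emph{Macro-Small},
\emph{Macro-Preferred} or \emph{Macro-only Nash Equilibrium} (MSNE, MPNE
or MNE) according as all, some but not all, or none of the SPs also give
bandwidth to small-cells.

WiFi counts as $c=C_U/(\kappa\lambda_SR_0)$ units of small-cell
bandwidth. Let
\[
Y=\sum_i y_i,\qquad Z=c+\sum_i x_i,\qquad T=c+\sum_i B_i,
\]
so that $r_M=R_0Y/N_m$ and $r_S=\lambda_SR_0Z/N_f$. If no bandwidth is
idle, then $Z=T-Y$, and for $Y>0$ we define
\begin{equation}\label{Eqn:Theta}
\theta(Y)=\frac{r_M^{-\alpha}}{\lambda_Sr_S^{-\alpha}}
=\frac1{\lambda_S}\left(\frac{\lambda_SN_m(T-Y)}{N_fY}\right)^{\alpha}.
\end{equation}
For a separate allocation, $\theta$ is the revenue per unit bandwidth in
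macro-cells divided by that in small-cells. It decreases strictly with
$Y$, and equals one at
\[
Y_0=\frac{N_mT}{N_m+\lambda_S^{1/\alpha-1}N_f}<T.
\]
For $0<Y\le Y_0$, put $E(Y)=(\theta(Y)-1)(T-Y)\ge0$ and
\begin{equation}\label{Eqn:Sigma}
\sigma_i(Y)=\frac{B_i+E(Y)/\alpha}{T+E(Y)}>0.
\end{equation}

\begin{theorem}[Nash Equilibrium]\label{Thm:Main}
The game of Section~\ref{Sec:Model} has exactly one sub-game perfect
equilibrium in pure strategies. It has the following properties.\\
{\it 1.} Macro-cells carry only mobile users.\\
{\it 2.} The rates satisfy $R_S\ge\lambda_S^{1/\alpha}R_M>R_M$, so any
user in a small-cell receives a higher rate than a mobile user.\\
{\it 3.} It is an MSNE, an MPNE or an MNE. Specifically,
\begin{equation}\label{Eqn:Allocation}
y_i=\min\{B_i,\,Y\sigma_i(Y)\}>0,\qquad x_i=B_i-y_i,
\end{equation}
where $Y$ is the only solution in $(0,Y_0]$ of
\begin{equation}\label{Eqn:Scalar}
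F(Y):=\sum_{i=1}^N\min\left\{\frac{B_i}{Y},\,\sigma_i(Y)\right\}=1.
\end{equation}
\end{theorem}
\vspace{4pt}

Theorem~\ref{Thm:Main} contains every assertion of
\cite[Theorem~6]{Chen16}. Its proof, in Appendix~\ref{App:Main}, applies
unchanged to a monopoly and to a market without WiFi.

The range $\theta\ge1$ is what makes the proof short. There $\sigma_i$ is
a weighted average of $B_i/T\le1$ and $1/\alpha>1$, with weights $T$ and
$E$. The second weight falls as $Y$ grows, so every term of $F$ falls,
whichever entry attains the minimum. We therefore never need to know
which SPs operate small-cells. That information can be read off
afterwards.

\begin{corollary}[Equilibrium Types]\label{Cor:Types}
In equilibrium $x_i=\beta\max\{B_i-b,0\}$, where $\beta\in(0,1)$ and
$b\ge0$ depend on the parameters of the game but not on $i$. Moreover,
with $B_L=\sum_iB_i$, the equilibrium is an MNE if and only if
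\begin{equation}\label{Eqn:MNE}
C_U\ge\frac{\kappa N_fR_0B_L}{N_m}
\left(\frac{\lambda_S}{1-\alpha\max_iB_i/B_L}\right)^{1/\alpha}.
\end{equation}
\end{corollary}
\vspace{4pt}

Thus the SPs that leave the small-cell market are those with the least
bandwidth. The corollary recovers the symmetry, monotonicity and MNE
conditions of \cite[Propositions~1 and~3]{Chen16}.

\section{Conclusion}\label{Sec:Conclusion}
The equilibrium theorem of \cite{Chen16} follows from a count of users,
a tangent-line bound, first-order conditions and the intermediate value
theorem. The three equilibrium types are instances of one formula, whose
single unknown can be found by bisection. Both stages of the proof use
the $\alpha$-fair form of the utility with $\alpha<1$, and we make no
claim for other utilities.

\begin{appendices}

\section{Proof of Theorem \ref{Thm:Price}}\label{App:Price}
Define the \emph{clearing masses} $K_k^*=C_k/R_k$ and
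$K_U^*=C_U/(\kappa R_S)$. Let $K_M^*$ and $K_S^*$ be the sums of $K_k^*$
over macro- and small-cell services. Since $R_S\ge r_S$, the definitions
give
\begin{align}
K_S^*+K_U^*&\le N_f,\quad\text{with equality if separate},
\label{Eqn:Fixed}\\
K_M^*+K_S^*+K_U^*&=N_m+N_f\quad\text{if }C_M>0.\label{Eqn:All}
\end{align}
Write $p_S^*=R_S^{-\alpha}$. As $R_M\le R_S$, we have $p_S^*\le p_k^*$
for every service. By \eqref{Eqn:Payoff}, WiFi with mass $K_U^*$ gives
exactly the payoff $W(p_S^*)$.

\begin{lemma}\label{Lem:Full}
At any prices, every service with $p_k\le p_k^*$ is full, and
$K_U\ge K_U^*$.
\end{lemma}
\begin{IEEEproof}
A service with $p_k\le p_k^*$ carries at most its clearing mass. Suppose
that the claim fails for some option $o$, either a service or WiFi. Then
$o$ carries strictly less than its clearing mass.

Suppose first that $o$ is a macro-cell service and the allocation is
separate. By (A1), all mobile users are served at prices at most $p_o^*$.
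Hence $N_m<K_M^*=N_m$, which is absurd.

Otherwise $o$ offers a payoff of at least $W(p_S^*)$, and by (A1) every
fixed user obtains at least that much. So all fixed users are served, and
each option they use carries at most its clearing mass. If $o$ is not a
macro-cell service and no fixed users are in macro-cells, then
$N_f<K_S^*+K_U^*$, contrary to \eqref{Eqn:Fixed}. In the remaining case,
some macro-cell service priced at most $p_S^*$ is not full or carries
fixed users. By (A1) or (A2), all mobile users are then also served at
prices at most $p_S^*$. This gives $N_m+N_f<K_M^*+K_S^*+K_U^*$, contrary
to \eqref{Eqn:All}.
\end{IEEEproof}

\begin{lemma}\label{Lem:Total}
At any prices, $\sum_iS_i\le\sum_iS_i^*$, with equality only if $p=p^*$.
\end{lemma}
\begin{IEEEproof}
Put $V_k^*=C_kR_k^{-\alpha}$. Using $pD(p)=D(p)^{1-\alpha}$, the capacity
constraint, and $t^\alpha\le1+\alpha(t-1)$, we get
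\begin{equation}\label{Eqn:Tangent}
\begin{split}
V_k\le K_k^\alpha C_k^{1-\alpha}&=V_k^*(K_k/K_k^*)^\alpha\\
&\le V_k^*+\alpha R_k^{1-\alpha}(K_k-K_k^*).
\end{split}
\end{equation}
Equality throughout requires that $K_k=K_k^*$ and that $k$ be full, so it
requires $p_k=p_k^*$.

Let $\Delta_M=K_M-K_M^*$ and $\Delta_S=K_S-K_S^*$. Summed over all
services, the last term of \eqref{Eqn:Tangent} is $\alpha$ times
\[
R_M^{1-\alpha}(\Delta_M+\Delta_S)
+\big(R_S^{1-\alpha}-R_M^{1-\alpha}\big)\Delta_S .
\]
It suffices to show that neither product is positive.
Lemma~\ref{Lem:Full} gives $K_U\ge K_U^*$. If $R_M>0$, then $C_M>0$, and
\eqref{Eqn:All} gives $\Delta_M+\Delta_S\le0$. If $R_S>R_M$, then the
allocation is separate, and \eqref{Eqn:Fixed} gives $\Delta_S\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Price}]
By Lemma~\ref{Lem:Full}, an SP $i$ that posts its clearing prices earns
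$S_i^*$ regardless of the other prices. If all of its rivals post theirs,
Lemma~\ref{Lem:Total} leaves it at most $S_i^*$. So $p^*$ is an
equilibrium. In any equilibrium each SP $i$ earns at least $S_i^*$, so
Lemma~\ref{Lem:Total} forces $p=p^*$.

At $p^*$, Lemma~\ref{Lem:Full} gives $K_k=K_k^*$ and $K_U\ge K_U^*$. If
the allocation is separate, small-cells and WiFi hold all fixed users, by
\eqref{Eqn:Fixed}. If it is mixed, then $K_M=C_M/\bar r>N_m$.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm:Main}}\label{App:Main}
By Theorem~\ref{Thm:Price}, sub-game perfect equilibria correspond
one-to-one to Nash equilibria of the allocation game with payoffs
\begin{equation}\label{Eqn:Reduced}
S_i^*=\begin{cases}
R_0\big(\lambda_Sx_i\,r_S^{-\alpha}+y_i\,r_M^{-\alpha}\big)
 &\text{if separate},\\
R_0(\lambda_Sx_i+y_i)\,\bar r^{\,-\alpha}&\text{if mixed}.
\end{cases}
\end{equation}
A term with zero bandwidth is read as zero.

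\begin{lemma}\label{Lem:Shape}
Fix the allocations of all SPs except $i$. Giving idle bandwidth to
small-cells strictly raises $S_i^*$. On the segment $x_i+y_i=B_i$, the
payoff is continuous in $x_i$. It is strictly increasing on an initial
interval, where the allocation is mixed, and concave on the rest, where
it is separate. Either part may be empty.
\end{lemma}
\begin{IEEEproof}
Each of the three products in \eqref{Eqn:Reduced} is a positive multiple
of a function $f(z)=z(z+a)^{-\alpha}$, where $a\ge0$ is constant and $z$
is $x_i$, $y_i$ or $\lambda_Sx_i+y_i$. This function is continuous on
$[0,\infty)$. It is strictly increasing and concave, because
\[
f'(z)=(z+a)^{-\alpha}\Big(1-\frac{\alpha z}{z+a}\Big)
\]
is a product of positive nonincreasing factors. The two lines of
\eqref{Eqn:Reduced} agree when $r_M=r_S$, so $S_i^*$ is continuous.
Finally, raising $x_i$ with either $y_i$ or $x_i+y_i$ held fixed raises
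both $r_S-r_M$ and, since $\lambda_S>1$, $\lambda_Sx_i+y_i$. The claims
follow.
\end{IEEEproof}

At a separate allocation with $Y>0$ and no idle bandwidth we have $Z>0$.
The derivative of the first line of \eqref{Eqn:Reduced} with respect to
$x_i$, along the segment, is then $\lambda_SR_0r_S^{-\alpha}g_i$, where
\[
g_i=\Big(1-\frac{\alpha x_i}{Z}\Big)
-\theta\Big(1-\frac{\alpha y_i}{Y}\Big).
\]

\begin{lemma}\label{Lem:Conditions}
An allocation is an equilibrium if and only if no bandwidth is idle,
$Y>0$, $\theta\ge1$, and for every $i$
\begin{equation}\label{Eqn:FOC}
g_i\le0\ \text{ if }y_i>0,\qquad g_i\ge0\ \text{ if }y_i<B_i.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider an equilibrium. By Lemma~\ref{Lem:Shape} no bandwidth is idle.
If $Y=0$, an SP could move a small amount $\epsilon$ to macro-cells while
the allocation stays separate. It would gain a positive multiple of
$\epsilon^{1-\alpha}$ and lose only $O(\epsilon)$. So the number $n$ of
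SPs with $y_i>0$ is at least one.

Each of these SPs is able to raise $x_i$. By Lemma~\ref{Lem:Shape}, the
allocation must therefore be separate, and each of them has $g_i\le0$.
Their $x_i$ sum to at most $Z$ and their $y_i$ sum to $Y$, so
\[
0\ge\sum_{i:\,y_i>0}g_i\ge(n-\alpha)(1-\theta).
\]
Hence $\theta\ge1$, that is,
\begin{equation}\label{Eqn:Gap}
r_S\ge\lambda_S^{1/\alpha}r_M>r_M.
\end{equation}
A small decrease of any $x_i$ thus also keeps the allocation separate,
which gives the second half of \eqref{Eqn:FOC}.

Conversely, suppose that the conditions hold. Then \eqref{Eqn:Gap} holds
and the allocation is separate. By concavity, \eqref{Eqn:FOC} makes $x_i$
optimal on the separate part of the segment. By Lemma~\ref{Lem:Shape},
each point of the mixed part is worse than the left endpoint of the
separate part, and each point off the segment is worse than some point on
it. So every SP is playing a best response.
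\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Thm:Main}]
By Lemma~\ref{Lem:Conditions} we may assume that no bandwidth is idle and
that $0<Y\le Y_0$. Substituting $x_i=B_i-y_i$ and $Y+\theta Z=T+E$ gives
\begin{align*}
Zg_i&=\alpha(Y+\theta Z)\frac{y_i}{Y}-\alpha B_i-E\\
&=\alpha(T+E)\Big(\frac{y_i}{Y}-\sigma_i(Y)\Big).
\end{align*}
Since $\sigma_i>0$, condition \eqref{Eqn:FOC} is equivalent to
\eqref{Eqn:Allocation}. For a given $Y\in(0,Y_0]$, the numbers $y_i$ in
\eqref{Eqn:Allocation} add up to $Y$ exactly when $F(Y)=1$. So equilibria
correspond one-to-one to solutions of \eqref{Eqn:Scalar} in $(0,Y_0]$.

As $Y$ increases from $0$ to $Y_0$, the product $E=(\theta-1)(T-Y)$
decreases continuously and strictly from $\infty$ to $0$. Because
$B_i/T\le1<1/\alpha$, \eqref{Eqn:Sigma} shows that $\sigma_i$ decreases
continuously and strictly from $1/\alpha$ to $B_i/T$. Thus $F$ is
continuous and strictly decreasing, with
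\[
F(0^+)=\frac N\alpha>1,\qquad F(Y_0)=\frac{\sum_iB_i}{T}\le1.
\]
Equation \eqref{Eqn:Scalar} therefore has exactly one solution. This
proves existence, uniqueness and property~3. Properties~1 and~2 follow
from \eqref{Eqn:Gap} and Theorem~\ref{Thm:Price}.
\end{IEEEproof}

\section{Proof of Corollary \ref{Cor:Types}}
From \eqref{Eqn:Sigma} we have $B_i-Y\sigma_i=\beta(B_i-b)$, where
\[
\beta=\frac{\theta Z}{Y+\theta Z},\qquad
b=\frac{(\theta-1)Y}{\alpha\theta}.
\]
The first claim now follows from \eqref{Eqn:Allocation}. By
Lemma~\ref{Lem:Conditions}, the allocation with $y_i=B_i$ for all $i$ is
an equilibrium exactly when $\theta(B_L)(1-\alpha B_i/B_L)\ge1$ for all
$i$. Substituting \eqref{Eqn:Theta} and $T-B_L=c$ gives \eqref{Eqn:MNE}.

\end{appendices}

\end{document}
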